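# An optimal exponential inequality under subexponential weak dependence

Claude

*Autonomous unpublished manuscript*

Kallabis and Neumann derived a Bernstein-type inequality from bounds on covariances of products, and Doukhan and Neumann extended it to subexponential decay and unbounded variables. A single index $\theta$ measures dependence and tails, with $\theta=1$ in the original setting. For $\theta\ge1$ we raise the tail exponent in these inequalities from $1/(\theta+2)$ to $1/\theta$, up to a logarithm when $\theta=1$. We also replace their linear dependence on the ratio of sample size to variance by a power of its logarithm. The Gaussian term keeps the true variance and the exact constant. For $\theta>1$ both improvements are optimal, and $(\ln n)^\theta$ is the exact order which the standard deviation must exceed to guarantee asymptotic normality.

*Keywords:* Bernstein-type inequality; central limit theorem; cumulants; degenerate variance; weak dependence

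## 1. Introduction

In the approach of Doukhan and Louhichi (1999), dependence is measured by covariances between functions of the past and of the future. Its most economical version tests only products of the variables. This covers many processes which are not mixing, but it provides no coupling with independent variables and is not preserved in any evident way under truncation.

Kallabis and Neumann (2006) showed that exponential decay of such covariances yields, for bounded variables, a Bernstein-type inequality whose leading term is the variance $\sigma_n^2$ of the sum. Doukhan and Neumann (2007) treated subexponential decay and unbounded variables. Both papers use cumulants and incur two losses. The exponent for large deviations is small, $1/3$ in the original setting, and the remainder contains the ratio $n/\sigma_n^2$. Under mixing and coupling conditions, further inequalities were obtained by Dedecker and Prieur (2004), Wintenberger (2010) and Merlevède, Peligrad and Rio (2009, 2011). The last two papers reach the right exponents. Their Gaussian term, however, contains an unspecified multiple of a sum of absolute covariances, which may be much larger than $\sigma_n^2$.

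In this paper we remove both losses under the condition on products alone, while keeping the Gaussian term exact. Neither stationarity nor a lower bound on the variance is assumed. Like Merlevède, Peligrad and Rio, we cut gaps into the sample at all dyadic scales. We taper the edges of these gaps and average over their positions, so that little variance is created. The main step concerns a segment whose sum has very small variance. Up to a high order, the moments of such a sum are comparable to its cumulants, and the cumulants can be computed from much shorter segments. Michelen and Sahasrabudhe (2019) also control higher cumulants by the variance with a logarithmic loss, but they assume a zero-free region for the generating function, which we do not have.

Section 2 states the inequality and compares it with earlier ones, and Section 3 contains its proof. In Section 4 we show that the remainder is optimal for $\theta>1$ and determine how fast the variance must grow for a central limit theorem to hold. These results are proved in Section 5.

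## 2. A Bernstein-type inequality

Given $\theta>0$, we define, for $x\ge0$ and $L\ge1$,

$$
\Lambda(x)=\begin{cases}(1+x)^{\theta-1},&\theta>1,\\ \ln(\mathrm e+x),&\theta=1,\\ 1,&\theta<1,\end{cases}
\qquad\qquad
h(L)=\begin{cases}L^{\theta},&\theta>1,\\ L\ln^2(\mathrm eL),&\theta\le1.\end{cases}
$$

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be centred real random variables with moments of all orders, and put $S_n=X_1+\dots+X_n$ and $\sigma_n^2=\operatorname{var}(S_n)$. Let $K,M,\mu>0$, $\nu\ge0$ and $\tau\ge1$ be such that*

$$
|\operatorname{cov}(X_{s_1}\cdots X_{s_u},X_{t_1}\cdots X_{t_v})|\le K^2M^{u+v-2}((u+v)!)^{\nu}\exp\Big(-\Big(\frac{t_1-s_u}{\tau}\Big)^{1/\mu}\Big) \tag{2.1}
$$

*whenever $u,v\ge1$ and $1\le s_1\le\dots\le s_u\le t_1\le\dots\le t_v\le n$. Choose any positive $A_n\ge\sigma_n^2$ and set*

$$
\theta=\mu+\nu,\qquad D=\tau(K\vee M),\qquad L_n=\ln\big(\mathrm e+n\tau K^2/A_n\big).
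$$

*Then, for all $x>0$,*

$$
P\Big(S_n\ge\sqrt{2A_nx}+CDx\big(\Lambda(x)+h(L_n)\big)\Big)\le \mathrm e^{-x}, \tag{2.2}
$$

*where $C$ depends only on $\mu$ and $\nu$.*

**Corollary 2.1.** *Under the same assumptions, let $t>0$. If $\theta>1$, then*

$$
P(S_n\ge t)\le\exp\left(-\frac{t^2/2}{A_n+C\big(D^{1/\theta}t^{2-1/\theta}+DL_n^\theta\, t\big)}\right). \tag{2.3}
$$

*If $\theta=1$, then*

$$
P(S_n\ge t)\le\exp\left(-\frac{t^2/2}{A_n+CDt\big(\ln(\mathrm e+t/D)+L_n\ln^2(\mathrm eL_n)\big)}\right). \tag{2.4}
$$

***Remark 1.*** (i) Kallabis and Neumann (2006, Theorem 2.1) assume the covariance bound $K^2M^{u+v-2}v\,\mathrm e^{-\beta(t_1-s_u)}$. Since $v\le2^{u+v-2}$, this implies (2.1) with $\mu=1$, $\nu=0$, $\tau=1\vee\beta^{-1}$ and $2M$ in place of $M$. Their denominator is $A_n+B_n^{1/3}t^{5/3}$, where $B_n$ is of the order of $D\mathrm e^{L_n}$. Thus (2.4) replaces the factor $(t/D)^{2/3}\mathrm e^{L_n/3}$ multiplying $Dt$ by $\ln(\mathrm e+t/D)+h(L_n)$.

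(ii) Doukhan and Neumann (2007) allow decay coefficients $\rho(s)$ with $\sum_s(s+1)^k\rho(s)\le L_1L_2^k(k!)^\mu$ for all $k$, and a combinatorial factor not exceeding $2uv$. For $\mu>0$, optimizing over $k$ gives (2.1) with suitable constants. Their denominator is $A_n+B_n^{1/(\theta+2)}t^{2-1/(\theta+2)}$, with $B_n$ of the order of $1\vee(n/A_n)$ when the other parameters are fixed.

If $A_n=\sigma_n^2$ is of order $n$, their bound is asymptotically Gaussian in the exponent for $t=o(n^{(\theta+2)/(2\theta+3)})$. Our range is $t=o(n^{\theta/(2\theta-1)})$ for $\theta>1$, and $t=o(n/\ln n)$ instead of $o(n^{3/5})$ for $\theta=1$. On the scale $t\asymp\sigma_n$, their remainder is negligible only if $\sigma_n/n^{1/3}\to\infty$. Ours is negligible as soon as $\sigma_n/h(\ln n)\to\infty$.

(iii) However small the variance is, one has

$$
P\Big(S_n\ge\sigma_n\sqrt{2x}+CDx\big(\Lambda(x)+h(\ln(\mathrm e+n))\big)\Big)\le\mathrm e^{-x}. \tag{2.5}
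$$

For $x\ge1$ this is (2.2) with $A_n=\sigma_n^2+D^2$. For $x\le1$ it follows from Cantelli's inequality.

(iv) Suppose that the strong mixing coefficients are at most $\exp(-cr^{1/\mu})$, and that $P(|X_i|>t)\le\exp(1-t^{1/\nu})$, or $|X_i|\le1$ if $\nu=0$. Then (2.1) holds by the inequalities of Davydov and Hölder.

For $\theta>1$, Merlevède, Peligrad and Rio (2011) obtain the exponent $1/\theta$ in this setting and under $\tau$-mixing, even for the maximum of the partial sums. For $\mu=1$ and $\nu=0$, Theorem 2 of their 2009 paper has a remainder of order $t\ln^2n$; they note that its proof needs only covariances of the variables and of exponentials. Neither result has $\sigma_n^2$ or the constant $1/2$ in the Gaussian term.

(v) For $\theta>1$ and large $x$, the remainder in (2.2) is of order $D(x^\theta+xL_n^\theta)$, and Theorem 4.1 shows that this is best possible. For $\theta\le1$ we do not prove full optimality. At $\theta=1$, the two terms of our upper bound exceed those of our lower bound by the factors $\ln(\mathrm e+x)$ and $\ln^2(\mathrm eL_n)$, respectively. Also, unlike the constants of Kallabis and Neumann, our $C$ is not made explicit.

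## 3. Proof of Theorem 2.1

The letters $C$ and $c$ denote positive constants which depend only on $\mu$ and $\nu$ and may change from line to line. The functions $\Lambda$ and $h$ are non-decreasing, are at least 1, and grow by a bounded factor when their argument is doubled.

Let $\rho(r)=\exp(-(r-1)_+^{1/\mu})$ and $0<K\le1$. We call a centred sequence *admissible* if, for indices ordered as in (2.1),

$$
|\operatorname{cov}(X_{s_1}\cdots X_{s_u},X_{t_1}\cdots X_{t_v})|\le K^2((u+v)!)^\nu\rho(t_1-s_u). \tag{3.1}
$$

The lemmas below concern admissible sequences; the general case is reduced to this one at the end of the section. Admissibility is preserved when we restrict to an interval of indices or multiply the variables by weights in $[0,1]$.

We write $S=\sum_iX_i$, $S_I=\sum_{i\in I}X_i$ and $S(w)=\sum_iw_iX_i$. For a parameter $L\ge1$, we put

$$
V=\operatorname{var}(S),\qquad W=V+nK^2\mathrm e^{-L}.
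$$

From (3.1) with $u=1$ we obtain

$$
|\mathrm EX_{t_1}\cdots X_{t_k}|\le K^2(k!)^\nu,\qquad \sum_{i\le t<l}|\operatorname{cov}(X_i,X_l)|\le CK^2\quad\text{for every }t. \tag{3.2}
$$

In particular, $W\le Cn$, and $\operatorname{var}(S_I)\le V+CK^2$ for every interval $I$.

Mixed cumulants are given by

$$
\Gamma(Y_1,\dots,Y_k)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathrm E\prod_{i\in B}Y_i, \tag{3.3}
$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$. They are multilinear and vanish if the variables form two independent non-empty groups; see Saulis and Statulevicius (1991). We write $\Gamma_k(Y)=\Gamma(Y,\dots,Y)$. The sum of $|\mathcal P|!$ over all partitions is at most $k^k$, and over those with $r$ blocks it is at most $r^k$.

Since the Laplace transform need not exist, we work with truncated series. For centred $Y$, an integer $p\ge2$ and $\lambda>0$, let

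$$
F_{p,\lambda}(Y)=\ln\sum_{k=0}^p\frac{\lambda^k|\mathrm EY^k|}{k!},\qquad G_{p,\lambda}(Y)=\sum_{k=2}^p\frac{\lambda^k|\Gamma_k(Y)|}{k!}.
$$

The seminorm $\sum_ka_kz^k\mapsto\sum_{k\le p}|a_k|\lambda^k$ on formal power series is submultiplicative, and the moment series is the exponential of the cumulant series. Hence $F\le G$, and $G\le-\ln(2-\mathrm e^F)$ if $\mathrm e^F<2$. In particular,

$$
F_{p,\lambda}\le G_{p,\lambda},\qquad\text{and}\qquad G_{p,\lambda}\le2F_{p,\lambda}\quad\text{if }F_{p,\lambda}\le1/4. \tag{3.4}
$$

The first lemma says that cumulants are determined locally. It uses the largest-gap argument of Doukhan and Louhichi (1999) and Kallabis and Neumann (2006), for which crude constants suffice here.

**Lemma 3.1.** *Let $k\ge2$.*

(i) *If $I_1,\dots,I_r$ is a partition of $\{1,\dots,n\}$ into intervals, then*

$$
\Big|\Gamma_k(S)-\sum_a\Gamma_k(S_{I_a})\Big|\le(r-1)K^2k^{Ck}.
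$$

(ii) *If $m\in\mathbb N$ and $B_a=\{1,\dots,n\}\cap(am,(a+1)m]$ for $a\in\mathbb Z$, then*

$$
\Big|\Gamma_k(S)-\sum_a\big(\Gamma_k(S_{B_a\cup B_{a+1}})-\Gamma_k(S_{B_a})\big)\Big|\le nK^2k^{Ck}\rho(m/k)^{1/2}.
$$

***Proof.*** Let $g$ be the largest gap between consecutive entries of $t_1\le\dots\le t_k$, and split the tuple at this gap. In (3.3), replace each expectation by the product of the expectations of its left and right parts. The result is a mixed cumulant of two independent groups, so it is zero. By (3.1) and (3.2), the replacement changes the product belonging to $\mathcal P$ by at most $|\mathcal P|K^2(k!)^\nu\rho(g)$. Therefore

$$
|\Gamma(X_{t_1},\dots,X_{t_k})|\le K^2k^{(\nu+1)k}\rho(g).
$$

At most $k!(g+1)^{k-1}$ tuples, in any order, have a given minimum and largest gap $g$. Moreover, $\sum_g(g+1)^k\rho(g)^{1/2}\le k^{Ck}$.

The difference in (i) is a sum over tuples which straddle one of the $r-1$ cuts. For a given cut and given $g$, the minimum of such a tuple has at most $kg$ possible values. This proves (i).

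The sum over $a$ in (ii) counts every tuple contained in two adjacent blocks exactly once. All other tuples have $g\ge m/k$, and their minimum has at most $n$ values. This proves (ii). □

When the variance is very small, one cumulant of high order controls all lower ones.

**Lemma 3.2.** *Let $Y$ be centred, $q\ge4$ even, $J\ge1$ and $0<U\le2^{-q-2}$. If $\mathrm EY^2\le U$ and $|\Gamma_q(Y)|\le UJ^{q-2}$, then*

$$
|\Gamma_k(Y)|\le2U(2J)^{k-2}\qquad\text{for }2\le k\le q.
$$

***Proof.*** Let $R\ge1$ be minimal with $\mathrm EY^q\le UR^{q-2}$. Hölder's inequality gives $\mathrm E|Y|^k\le UR^{k-2}$ for $2\le k\le q$. Partitions containing a singleton contribute nothing to (3.3). Since $r\le2^{r-1}$, we get

$$
|\Gamma_k(Y)-\mathrm EY^k|\le\sum_{r\ge2}r^kU^rR^{k-2}\le UR^{k-2}\sum_{r\ge2}(2^kU)^{r-1}\le\tfrac13UR^{k-2}.
$$

If $R>1$, then $\mathrm EY^q=UR^{q-2}$, and the case $k=q$ yields $\frac23R^{q-2}\le J^{q-2}$. Thus $R\le2J$ in any case, and the assertion follows. □

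The next lemma passes from one dyadic scale to the next smaller one. Gaps at all scales come from the Cantor-type construction of Merlevède, Peligrad and Rio (2009, 2011). Averaging over their positions is in the spirit of the fractional covers of Janson (2004). The variance identity in the proof is a discrete form of the IMS localization formula; see Cycon *et al.* (1987).

Let $\mathbf 1$ be the vector of ones, and put $f_j=K^22^{-j/3}$.

**Lemma 3.3.** *Let $p\ge2$ and $\lambda_*>0$. There are numbers $\delta_1,\delta_2,\ldots\in[0,1]$, depending only on $p,\lambda_*,\mu,\nu$, which satisfy*

$$
\sum_{i\ge j}\delta_i\le C\big(2^{-2j/3}+\lambda_*\Lambda(p)\big) \tag{3.5}
$$

*and have the following property. If $n\le2^j$, then $(1-\delta_j)\mathbf 1$ is a convex combination of vectors $\chi\in[0,1]^n$. For each of them there is a partition of $\{1,\dots,n\}$ into at most three intervals $I_a$, each of length at most $2^{j-1}$, such that*

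$$
\sum_a\operatorname{var}S(\chi1_{I_a})\le V+Cf_j \tag{3.6}
$$

*and, whenever $0\le w\le\chi$ and $0<\lambda\le\lambda_*$,*

$$
F_{p,\lambda}(S(w))\le\sum_aF_{p,\lambda}(S(w1_{I_a}))+C\lambda^2f_j. \tag{3.7}
$$

***Proof.*** Put $N=2^j$ and

$$
y_j=\max_{2\le k\le p}2k\ln_+\big(2\mathrm e\lambda_*Nk^{\nu-1}\big),\qquad g=\lceil N^{1/3}+y_j^\mu\rceil .
$$

For a shift $s\in\{1,\dots,N/2\}$, let $d(i)$ be the distance from $i$ to $s+(N/2)\mathbb Z$, and define

$$
\varphi_i=\frac\pi2\min\Big\{1,\frac{(d(i)-g)_+}{g}\Big\},\qquad \chi_i=\sin\varphi_i .
$$

The $I_a$ are the non-empty intersections of $\{1,\dots,n\}$ with the intervals $(s+aN/2,\,s+(a+1)N/2]$. The average of $\chi_i$ over $s$ does not depend on $i$, and we call it $1-\delta_j$. As $\chi_i=1$ for $d(i)\ge2g$, we have $\delta_j\le8g/N$.

To prove (3.5), group the values of $k$ into ranges $2^l\le k<2^{l+1}$ and use the bound $\sum_j2^{-j}\ln_+^\mu(z2^j)\le Cz$, valid for all $z>0$. This gives

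$$
\sum_j2^{-j}y_j^\mu\le C\sum_{2\le2^l\le p}2^{l\mu}\sum_j2^{-j}\ln_+^\mu\big(C\lambda_*2^{l(\nu-1)}2^j\big)\le C\lambda_*\sum_{2\le2^l\le p}2^{l(\theta-1)}\le C\lambda_*\Lambda(p),
$$

and (3.5) follows.

For (3.6), let $\psi$ run through the vectors $\chi1_{I_a}$ and $\cos\varphi$. Then $\sum_\psi\psi_i^2=1$ for every $i$, whence

$$
\sum_\psi\operatorname{var}S(\psi)=V-\frac12\sum_{i,l}\operatorname{cov}(X_i,X_l)\sum_\psi(\psi_i-\psi_l)^2 .
$$

Each $\psi$ has at most $4g$ non-zero increments, each of modulus at most $\pi/(2g)$. Hence $\sum_i(\psi_{i+r}-\psi_i)^2\le\pi^2r^2/g$. The right-hand side above is therefore at most $V+CK^2/g\le V+Cf_j$. Dropping the non-negative term $\operatorname{var}S(\cos\varphi)$ gives (3.6).

Finally, $(k/\mathrm e)^k\le k!\le k^k$ implies

$$
(\lambda N)^k(k!)^{\nu-1}\le\mathrm e^2k^{2\nu}(\lambda N)^2\big(\mathrm e\lambda Nk^{\nu-1}\big)^{k-2}. \tag{3.8}
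$$

For $2\le k\le p$ and $\lambda\le\lambda_*$, the last factor is at most $2^{2-k}\mathrm e^{y_j/2}$. Since $y_j\le g^{1/\mu}$ and $g\ge N^{1/3}$, we obtain

$$
K^2\mathrm e^{-g^{1/\mu}}\sum_{k=2}^p(\lambda N)^k(k!)^{\nu-1}\le CK^2\lambda^2N^2\mathrm e^{-g^{1/\mu}/2}\le C\lambda^2f_j. \tag{3.9}
$$

Let $T=S(w1_{I_a})$, and let $T'$ be the part of $S(w)$ to the right of $I_a$. The indices carrying non-zero weight in $T$ and $T'$ are at least $g+1$ apart. By (3.1), the $k$th coefficient of the moment series of $T+T'$ differs from that of the product of the two moment series by

$$
\frac1{k!}\Big|\sum_{u=1}^{k-1}\binom ku\operatorname{cov}(T^u,T'^{\,k-u})\Big|\le K^2N^k(k!)^{\nu-1}\mathrm e^{-g^{1/\mu}} .
$$

For $k\le1$ the coefficients agree. By submultiplicativity and (3.9),

$$
\mathrm e^{F_{p,\lambda}(T+T')}\le\mathrm e^{F_{p,\lambda}(T)+F_{p,\lambda}(T')}+C\lambda^2f_j .
$$

As $F_{p,\lambda}\ge0$, at most two applications of this inequality prove (3.7). □

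We now come to the central estimate, a moment inequality in terms of the true variance.

**Lemma 3.4.** *For all $L\ge1$ and all integers $k\ge2$,*

$$
\mathrm E|S|^k\le k!\,W\Big(C\big(\Lambda(k)+h(L)+\sqrt W\big)\Big)^{k-2}.
$$

***Proof.*** Until Step 5 we consider only *symmetric* sequences, for which $(X_i)$ and $(-X_i)$ have the same joint law. We choose large constants $j_0$, $H_1$, $H_2$, in this order. In Steps 1–4, $C$ and $C_0$ do not depend on them.

For even $p$ and $L\ge1$, let

$$
\lambda_*=\lambda_*(p,L)=\big(H_1\Lambda(p)+H_2h(L)\big)^{-1},
$$

and take the $\delta_j$ from Lemma 3.3. Let $k_j$ be the least even integer not smaller than $j^{1+1/(1+\theta)}$, and let $\varepsilon_j=3(\ln j)/k_j$, which is summable. With $C_0$ as fixed in Step 2, define, for $j\ge j_0$,

$$
\lambda_j=\lambda_*\prod_{j_0<i\le j}(1-\delta_i)(1-\varepsilon_i),\qquad \gamma_j=\prod_{j_0<i\le j}\frac{1+C_0i^{-2}}{(1-\delta_i)^2}.
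$$

By (3.5), $\lambda_j\ge\lambda_*/2$ and $1\le\gamma_j\le2$ if $j_0$ and $H_1$ are large. We prove by induction on $j$, simultaneously for all even $p$, all $L\ge1$ and all symmetric admissible sequences with $n\le2^j$, that

$$
F_{p,\lambda}(S)\le\gamma_j\lambda^2(W+f_j)\qquad\text{for }0<\lambda\le\lambda_j. \tag{3.10}
$$

*Step 1: the case $j=j_0$.* Let $N=2^{j_0}$. For $k\le p$ we have $k^{\nu-1}\le\Lambda(p)$, so $\mathrm e\lambda Nk^{\nu-1}\le\mathrm eN/H_1$. If $H_1$ is large in terms of $j_0$, then (3.2) and (3.8) give

$$
F_{p,\lambda}(S)\le\lambda^2V/2+CK^2\lambda^2N^3/H_1\le\lambda^2(W+f_{j_0}).
$$

*Step 2: splitting.* Let $j>j_0$, and assume (3.10) for $j-1$. By symmetry, odd moments vanish, so $\exp F_{p,\lambda}(S(w))$ is convex in $w$. Suppose that $\tilde\lambda=\lambda/(1-\delta_j)\le\lambda_{j-1}$. We apply Lemma 3.3, and then the induction hypothesis to each sequence $(\chi_iX_i)_{i\in I_a}$. This yields

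$$
F_{p,\lambda}(S)\le\max_\chi F_{p,\tilde\lambda}(S(\chi))\le\gamma_{j-1}\tilde\lambda^2(W+Cf_j+3f_{j-1})+C\tilde\lambda^2f_j\le\gamma_{j-1}\tilde\lambda^2(W+C_0f_j),
$$

which fixes $C_0$. Consequently,

$$
F_{p,\lambda}(S)\le\gamma_j\lambda^2\max\{W,j^2f_j\}\qquad\text{for }\lambda\le(1-\delta_j)\lambda_{j-1}. \tag{3.11}
$$

This proves (3.10) if $W\ge j^2f_j$.

*Step 3: cumulants when $W<j^2f_j$.* Put $U=W+f_j$ and choose an even $q\in[j/5,j/4]$. Since $K^2\mathrm e^{-L}\le W<j^2K^22^{-j/3}$, we have, for large $j_0$,

$$
L\ge j/5,\qquad V\le K^2,\qquad U\le2^{-q-2}.
$$

Let $m=\lceil j^{3\mu+2}\rceil$ and $L'=\ln(2m)$. We may assume that $2m\le2^{j-1}$. For even $k$, put $R_k=2/\lambda_*(k,L')$.

If $I$ is an interval of length at most $2m$, then $\operatorname{var}(S_I)+|I|K^2\mathrm e^{-L'}\le CK^2$. The induction hypothesis with parameters $(k,L')$ gives $F_{k,1/R_k}(S_I)\le CK^2R_k^{-2}$, which is at most $1/4$ for large $H_1$. By (3.4),

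$$
|\Gamma_k(S_I)|\le CK^2k!\,R_k^{k-2}.
$$

For large $j_0$ we have $k_j\le j^2$, and the error in Lemma 3.1(ii) is at most $nK^2$ for all $k\le k_j$. Also, $nK^2\le2^{4j/3}U\le2^{7k}U$ for $k\ge q$. Hence

$$
|\Gamma_k(S)|\le CnK^2k!\,R_k^{k-2}\le Uk!\,(CR_k)^{k-2}\qquad\text{for even }k\in[q,k_j].
$$

In particular, $|\Gamma_q(S)|\le U(CqR_q)^{q-2}$, so Lemma 3.2 bounds the cumulants of order at most $q$. Odd cumulants vanish. Altogether,

$$
|\Gamma_k(S)|\le Uk!\,J^{k-2}\quad\text{for }3\le k\le k_j,\qquad J=C\max\{qR_q,R_{k_j}\}.
$$

Both $q\Lambda(q)$ and $\Lambda(k_j)$ are at most $Ch(j)$, and $h(j)\le Ch(L)$. Therefore

$$
J\le C\Big(H_1+H_2\,\frac{j\,h(L')}{h(j)}\Big)h(L).
$$

Since $L'\le C\ln j$, the definition of $h$ implies that $jh(L')/h(j)\to0$ as $j\to\infty$. Thus $J\le H_2h(L)/4$ if $j_0$ and $H_2/H_1$ are large. For $\lambda\le\lambda_j$ we then have $\lambda J\le1/4$, and

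$$
F_{k_j,\lambda}(S)\le G_{k_j,\lambda}(S)\le\lambda^2U\big(\tfrac12+\tfrac13\big). \tag{3.12}
$$

*Step 4: higher moments when $W<j^2f_j$.* Let $\lambda\le\lambda_j$ and $\lambda'=\lambda/(1-\varepsilon_j)\le2\lambda$. By (3.11), $F_{p,\lambda'}(S)\le8\lambda^2j^2f_j\le1$. Hence, for $j_0\ge96$,

$$
\sum_{k_j<k\le p}\frac{\lambda^k|\mathrm ES^k|}{k!}\le(1-\varepsilon_j)^{k_j}\big(\mathrm e^{F_{p,\lambda'}(S)}-1\big)\le\frac{16\lambda^2f_j}{j}\le\frac{\lambda^2U}6 .
$$

Together with (3.12), this gives $F_{p,\lambda}(S)\le\lambda^2U$ and completes the induction.

*Step 5: conclusion.* Keeping the sequence fixed and letting $j\to\infty$ in (3.10), we get $F_{p,\lambda}(S)\le2\lambda^2W$ for $\lambda\le\lambda_*/2$. The choice $1/\lambda=2/\lambda_*+\sqrt W$ yields $\mathrm ES^p\le7\,p!\,W\lambda^{2-p}$. This proves the lemma for symmetric sequences and even $k\ge4$.

For a general admissible sequence, let $(X_i')$ be an independent copy and put $\tilde X_i=(X_i-X_i')/4$. A covariance of products of the $\tilde X_i$, with $k$ factors in all, expands into $2^k$ terms. By (3.1) and (3.2), each has modulus at most $2\cdot4^{-k}K^2(k!)^\nu\rho(t_1-s_u)$. So $(\tilde X_i)$ is symmetric and admissible, and its sum $\tilde S$ has variance $V/8$.

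Jensen's inequality gives $\mathrm ES^k\le4^k\mathrm E\tilde S^k$ for even $k$, which settles even $k\ge4$. The case $k=2$ is trivial, and odd $k$ follow from $(\mathrm E|S|^k)^2\le\mathrm ES^{k-1}\,\mathrm ES^{k+1}$. □

To recover the exact Gaussian constant we need cumulant bounds which are linear in $W$. We obtain them by cutting the sample into blocks of comparable variance, a standard device for non-stationary arrays; see, for example, Hafouta (2021).

**Lemma 3.5.** *For all $L\ge1$ and $k\ge3$, we have $|\Gamma_k(S)|\le k^{Ck}\,W\,h(L)^{k-2}$.*

***Proof.*** Put $W(I)=\operatorname{var}(S_I)+|I|K^2\mathrm e^{-L}$. By (3.2), there is $C_1\ge1$ such that $W(\{i\})\le C_1$ and $|W(I\cup I')-W(I)-W(I')|\le C_1$ for adjacent intervals $I,I'$.

Form intervals $I_1,\dots,I_r$ from left to right, closing each as soon as $W(I_a)\ge2C_1$ or the index $n$ is reached. Then $W(I_a)\le4C_1$ for all $a$, and

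$$
2(r-1)C_1\le\sum_aW(I_a)\le W+(r-1)C_1 .
$$

Hence $r-1\le W$ and $\sum_aW(I_a)\le2W$. Since the $W(I_a)$ are bounded, Lemma 3.4 and (3.3) give $|\Gamma_k(S_{I_a})|\le k^{Ck}W(I_a)h(L)^{k-2}$. Now apply Lemma 3.1(i). □

For even $p$, the polynomial $e_p(y)=\sum_{k\le p}y^k/k!$ is positive on $\mathbb R$. It is also convex, because $e_p''=e_{p-2}$. Clearly $\ln\mathrm Ee_p(\lambda Y)\le F_{p,\lambda}(Y)$.

**Lemma 3.6.** *Let $p\ge2$ be even, $L\ge1$ and $b=\Lambda(p)+h(L)$. Then, for $0<\lambda\le c/b$,*

$$
\ln\mathrm Ee_p(\lambda S)\le\lambda^2V/2+C\lambda^3bW .
$$

***Proof.*** Suppose first that $W\le\lambda^{-3/2}$. We use (3.4) and Lemma 3.5 for orders up to 5, and Lemma 3.4 for higher orders. For small $c$ and some $C_2\ge1$, this gives

$$
F_{p,\lambda}(S)\le G_{5,\lambda}(S)+\lambda^2W\sum_{k\ge6}\big(C\lambda b+C\lambda^{1/4}\big)^{k-2}\le\lambda^2V/2+C_2\lambda^3bW. \tag{3.13}
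$$

Since $W\le Cn$, there is an integer $j_1\ge0$ with $2^{-j_1}\le C\lambda^{3/2}$ such that $W\le\lambda^{-3/2}$ whenever $n\le2^{j_1}$. Take the $\delta_j$ from Lemma 3.3 with $\lambda_*=\lambda$. For $j\ge j_1$ and a large constant $C_3$, put

$$
\omega_j=\prod_{j_1<i\le j}(1-\delta_i),\qquad \gamma_j'=C_2\prod_{j_1<i\le j}(1+C_32^{-i/3}).
$$

The $\gamma_j'$ are bounded by a constant, and (3.5) gives $\omega_j\ge1-C_4\lambda b$.

We claim that, if $n\le2^j$, then $\omega_j\mathbf 1$ is a convex combination of vectors $w\in[0,1]^n$ satisfying

$$
F_{p,\lambda}(S(w))\le\lambda^2V/2+\gamma_j'\lambda^3bW. \tag{3.14}
$$

If $W\le\lambda^{-3/2}$, and in particular if $j=j_1$, we take $w=\omega_j\mathbf 1$ and use (3.13).

Otherwise we use induction on $j$. For each $\chi$ from Lemma 3.3, apply the claim for $j-1$ to the sequences $(\chi_iX_i)_{i\in I_a}$. For every choice of the resulting vectors $w^{(a)}$, define $w_i=\chi_iw_i^{(a)}$ for $i\in I_a$. With the products of the convex coefficients as weights, these vectors average to $(1-\delta_j)\omega_{j-1}\mathbf 1=\omega_j\mathbf 1$. By (3.6) and (3.7), each satisfies

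$$
F_{p,\lambda}(S(w))\le\frac{\lambda^2}2(V+Cf_j)+\gamma_{j-1}'\lambda^3b(W+Cf_j)+C\lambda^2f_j .
$$

In the present case $\lambda W\ge1$, so $f_j\le2^{-j/3}\lambda W$. Hence (3.14) holds if $C_3$ is large enough, and the claim is proved.

By convexity of $e_p$,

$$
\ln\mathrm Ee_p(\lambda\omega_jS)\le\lambda^2V/2+C\lambda^3bW .
$$

The function $z\mapsto\mathrm Ee_p(zS)$ is convex with derivative zero at the origin, so it is non-decreasing for $z\ge0$. We apply the last inequality with $\lambda'=\lambda(1+4C_4\lambda b)$ in place of $\lambda$. For small $c$ we have $\lambda'(1-C_4\lambda'b)\ge\lambda$, and the lemma follows. □

***Proof of Theorem 2.1.*** Consider first an admissible sequence and a positive $A\ge V$. Take $L=\ln(\mathrm e+nK^2/A)$, so that $W\le2A$, and put $b=\Lambda(x)+h(L)$. We show that

$$
P\big(S\ge\sqrt{2Ax}+Cbx\big)\le\mathrm e^{-x}. \tag{3.15}
$$

For $x\le1$, Cantelli's inequality gives $P(S\ge\sqrt{2Ax})\le(1+2x)^{-1}\le\mathrm e^{-x}$.

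Let $x>1$. Put $\lambda=\min\{\sqrt{2x/A},\,c_1/b\}$, and let $p$ be the least even integer not smaller than $6x+\ln(1/\lambda)$. We claim that there is $C_5$ such that, for all sufficiently small $c_1$,

$$
\ln\mathrm Ee_p(\lambda S)\le\lambda^2A/2+C\lambda^3bA\le x+C_5\lambda bx. \tag{3.16}
$$

If $x\ge\ln(1/\lambda)$ or $h(L)\ge\lambda^{-1/2}$, then $\Lambda(p)\le Cb$, and (3.16) follows from Lemma 3.6. Otherwise $p\le9\ln(1/\lambda)$ and $\lambda h(L)\le\lambda^{1/2}$. Lemma 3.5 then gives

$$
G_{p,\lambda}(S)\le\lambda^2V/2+\lambda^3h(L)W\sum_{k=3}^pk^{3C}\big(p^C\lambda^{1/2}\big)^{k-3}.
$$

For small $c_1$ we have $p^C\lambda^{1/2}\le1/2$. The sum is then bounded, and (3.16) follows from (3.4).

Let $y=2x+(C_5+2)\lambda bx$. Decreasing $c_1$ if necessary, we have $y\le3x$ and $\lambda\le1/2$. Then

$$
\mathrm e^y-e_p(y)\le\mathrm e^{\mathrm ey-p}\le\mathrm e^{y+6x-p}\le\lambda\mathrm e^y,
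$$

so $e_p(y)\ge\mathrm e^{y-2\lambda}$. Markov's inequality, (3.16) and $bx\ge1$ yield

$$
P(\lambda S\ge y)\le\exp(x+C_5\lambda bx-y+2\lambda)\le\mathrm e^{-x}.
$$

Since $y/\lambda\le\sqrt{2Ax}+(2/c_1+C_5+2)bx$, this proves (3.15).

Now assume (2.1), and put $d=\min\{\lceil\tau\rceil,n\}$. Divide the indices into $n'=\lceil n/d\rceil$ consecutive blocks of length $d$, the last possibly shorter. Let $Y_a$ be the sum over the $a$th block divided by $\sqrt2\,d(K\vee M)$, and put $K'=K/(K\vee M)$.

The sequence $(Y_a)$ is admissible with constant $K'$. Indeed, if the two groups of blocks are at distance $r\ge1$, the original indices are at least $(r-1)\tau$ apart, and (3.1) follows by expanding the products. If $r=0$, we use the bound $|\mathrm EY_{a_1}\cdots Y_{a_k}|\le K'^2(k!)^\nu/2$, which follows from (2.1) with $u=1$, for both terms of the covariance.

With $A=A_n/(2d^2(K\vee M)^2)$, we have $n'K'^2/A\le8n\tau K^2/A_n$, and hence $L\le4L_n$. As $d\le2\tau$, inequality (3.15) for $(Y_a)$ implies (2.2). □

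***Proof of Corollary 2.1.*** We may assume that $C\ge1$ in (2.2). Let $x$ solve $t=\sqrt{2A_nx}+CDx(\Lambda(x)+h(L_n))$. Then $t^2-2A_nx\le2t(t-\sqrt{2A_nx})$, which means that

$$
x\ge\frac{t^2/2}{A_n+CDt(\Lambda(x)+h(L_n))}.
$$

Moreover, $x\Lambda(x)\le t/D$. This gives $\Lambda(x)\le C(1+(t/D)^{1-1/\theta})$ if $\theta>1$, and $\Lambda(x)\le\ln(\mathrm e+t/D)$ if $\theta=1$. □

## 4. Optimality and asymptotic normality

For $\theta>1$, neither term of the remainder in (2.2) can be reduced in order. In particular, the dependence on $n/\sigma_n^2$ cannot be removed altogether.

**Theorem 4.1.** *Let $\mu>0$, $\nu\ge0$ and $\theta=\mu+\nu$. There are positive constants $c$, $x_0$ and $L_0$ with the following property. For all $x\ge x_0$ and $L\ge L_0$, there exist $n$ and centred variables $X_1,\dots,X_n$ satisfying (2.1) with $K=M=\tau=1$, such that $\ln(\mathrm e+n/\sigma_n^2)\le L$ and*

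$$
P\Big(S_n\ge\sigma_n\sqrt{2x}+c\,(x^\theta+xL^\theta)\Big)>\mathrm e^{-x}.
$$

The same power of the logarithm governs the central limit theorem. Consider a triangular array whose $n$th row consists of $n$ centred variables satisfying (2.1), with constants not depending on $n$. Let $S_n$ be the row sum and $\sigma_n^2$ its variance.

**Theorem 4.2.** (i) *If $\sigma_n/h(\ln n)\to\infty$, then $S_n/\sigma_n$ converges to the standard normal law, together with all its moments.*

(ii) *For all $\mu>0$, $\nu\ge0$ and $R<\infty$, there is such an array with $K=M=\tau=1$ and $\liminf\sigma_n/(\ln n)^\theta\ge R$ for which $S_n/\sigma_n$ has a non-normal limit.*

For $\theta>1$, the growth condition $\sigma_n/(\ln n)^\theta\to\infty$ is therefore exact. Under the assumptions of Kallabis and Neumann (2006), it suffices that $\sigma_n$ be of larger order than $\ln n\,(\ln\ln n)^2$, whereas no fixed multiple of $\ln n$ is enough.

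## 5. Proofs of the optimality and limit results

The examples consist of constant stretches which are rarely non-zero. Adamczak (2008) used this mechanism to show that a logarithm is needed in Bernstein's inequality for Markov chains.

For real $\ell\ge1$, put

$$
m=\lfloor\ell^\mu\rfloor,\qquad \epsilon=\mathrm e^{-2\ell},\qquad z=(\ell/\nu)^\nu\quad(z=1\text{ if }\nu=0).
$$

An *$\ell$-block* consists of $m$ variables all equal to $z\xi$, where $P(\xi=1)=P(\xi=-1)=\epsilon/2$ and $P(\xi=0)=1-\epsilon$. Its sum is $J\xi$, where $J=mz$ satisfies $c\ell^\theta\le J\le C\ell^\theta$.

**Lemma 5.1.** *A concatenation of independent components, each of which is an $\ell$-block, a single symmetric random sign or a zero, satisfies (2.1) with $K=M=\tau=1$.*

***Proof.*** We have $z^k\le(k!)^\nu\mathrm e^\ell$; for $\nu>0$ this follows from $(\ell/\nu)^k/k!\le\mathrm e^{\ell/\nu}$. Thus all the variables satisfy $\mathrm E|X_i|^k\le(k!)^\nu$.

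The covariance in (2.1) vanishes unless $s_u$ and $t_1$ belong to the same component. Suppose that they do, and that $k$ of the factors belong to this component. The covariance then equals the covariance within the component times a factor of modulus at most $((u+v-k)!)^\nu$.

Within an $\ell$-block we have $t_1-s_u\le\ell^\mu$, and the Cauchy–Schwarz inequality bounds the covariance by

$$
z^k\epsilon\le(k!)^\nu\mathrm e^{-\ell}\le(k!)^\nu\exp\big(-(t_1-s_u)^{1/\mu}\big).
$$

For the other components, $t_1=s_u$ and the covariance is at most 1 in modulus. □

***Proof of Theorem 4.1.*** Suppose first that $xL^\theta\ge x^\theta$. Let $\ell=L/3$ and $\kappa=1/16$, and concatenate $N=\lceil\kappa^3x/\epsilon\rceil$ independent $\ell$-blocks. Then $n=Nm$ and $\sigma_n^2=N\epsilon J^2$. Thus $n/\sigma_n^2\le C\mathrm e^{2\ell}$, and $\ln(\mathrm e+n/\sigma_n^2)\le L$ for large $L_0$.

Put $k=\lceil\kappa x\rceil$. For large $x_0$ and $L_0$, we have $N\epsilon\le2\kappa^3x$ and $k\le2\kappa x\le N$. Consider the event that exactly $k$ blocks are positive and all others vanish. It gives

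$$
P(S_n\ge\kappa xJ)\ge\binom Nk\Big(\frac\epsilon2\Big)^k(1-\epsilon)^N\ge\Big(\frac{N\epsilon}{2k}\Big)^k\mathrm e^{-2N\epsilon}\ge\Big(\frac{\kappa^2}4\Big)^{2\kappa x}\mathrm e^{-4\kappa^3x}>\mathrm e^{-x}.
$$

On the other hand, $\sigma_n\sqrt{2x}\le2\kappa^{3/2}xJ=\kappa xJ/2$. Since $J\ge cL^\theta$, the assertion follows in this case.

Now suppose that $x^\theta>xL^\theta$, which forces $\theta>1$. Take one $\ell$-block with $\ell=x/4$, followed by $m$ independent symmetric signs. Then $n=2m$, and $\sigma_n^2=m+\epsilon J^2$ lies in $[m,2m]$ for large $x_0$. In particular, $\ln(\mathrm e+n/\sigma_n^2)\le\ln(\mathrm e+2)\le L$.

As $(\mu+1)/2<\theta$, we have $\sigma_n\sqrt{2x}\le Cx^{(\mu+1)/2}\le J/2$ for large $x_0$. Finally,

$$
P(S_n\ge J)\ge\epsilon/4=\mathrm e^{-x/2}/4>\mathrm e^{-x}.
$$

Since $J\ge cx^\theta$, the proof is complete. □

***Proof of Theorem 4.2.*** (i) Pass to admissible sequences as in the proof of Theorem 2.1, and apply Lemma 3.5 with $L=\ln n$. Then $W\le V+1$, so for each fixed $k\ge3$,

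$$
\Gamma_k(S_n/\sigma_n)=O\big((h(\ln n)/\sigma_n)^{k-2}\big)\longrightarrow0 .
$$

The first two cumulants are 0 and 1. Hence all moments converge to those of the standard normal law, which is determined by them.

(ii) Fix $a>0$. For large $n$, let $\ell=(\ln n)/4$, so that $\epsilon=n^{-1/2}$. Form the $n$th row from $N=\lceil a\sqrt n\rceil$ independent $\ell$-blocks followed by zeros. This is possible because $Nm=o(n)$, and (2.1) holds by Lemma 5.1.

We have $\sigma_n^2=N\epsilon J^2\sim aJ^2$, so $\liminf\sigma_n/(\ln n)^\theta\ge c\sqrt a$. This is at least $R$ for large $a$. By the Poisson limit theorem, $S_n/\sigma_n$ converges in distribution to $(N_1-N_2)/\sqrt a$, where $N_1$ and $N_2$ are independent Poisson variables with mean $a/2$. This limit is not normal. □
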